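\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Normal Likelihood Ratio Bounds and the Hardest Pair Principle for Convex Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we compare the problem of testing two convex sets of distributions with that of testing a single pair. Let $\alpha,\beta<\frac12$ and let $n$ be arbitrary. We prove that two dominated convex sets can be tested from $n$ i.i.d.\ observations with error probabilities $\alpha$ and $\beta$ whenever every pair of distributions within total variation distance $5/n$ of them can. No factor is lost in the error probabilities or in the sample size, and the order $1/n$ is best possible. With the same precision, the attainable errors are given by a formula in normal quantiles and relative entropy. The proofs rest on inequalities which replace the Chernoff bound by the exact normal tail. We apply the results to the estimation of affine functionals and to confidence bounds for a bounded mean.
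\end{abstract}

\section{Introduction}

Chen \cite{Chen} used the monotone likelihood ratio property (MLRP) to bound a tail probability by a likelihood ratio times a factor close to $\frac12$. He deduced error bounds for tests of composite hypotheses, a finite-sample substitute for Wilks' theorem, and formulas for sample size. He also showed that sample sizes derived from Chernoff bounds become tight as the error probability tends to zero. At a fixed error probability they are not tight, since an exponent $z^2/2$ corresponds to a normal tail rather than to $e^{-z^2/2}$ or $\frac12e^{-z^2/2}$. Moreover, the MLRP is what allows two composite hypotheses to be replaced by a single pair of distributions, and it is essentially a one-parameter property. We ask whether the normal tail and the reduction to a pair can both be obtained, at every sample size, from convexity alone.

Huber \cite{Huber} and Huber and Strassen \cite{HS} proved that the reduction is exact for sets generated by $2$-alternating capacities. General convex sets have no least favourable pair; see \cite{Gul} for a recent example. For such sets the standard tool is the Hellinger bound of Le Cam \cite{LeCam} and Birg\'e \cite{Birge}. If every pair can be tested with both errors at most $\alpha$, it yields a test of the two sets with errors at most $2\sqrt{\alpha(1-\alpha)}$; see \cite{GJN}. Separating relative entropy balls, an idea which goes back to Hoeffding \cite{Hoeffding} and Csisz\'ar \cite{Csiszar}, gives the right error exponents. These are all bounds of Chernoff type. Even for two normal distributions and errors of $5\%$, they require $2.2$ times the necessary number of observations.

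We show that the reduction to a pair holds for all dominated convex sets, with no loss in the errors or in the sample size, provided that the pair may be altered in five observations on average. For independent observations with different distributions, five is replaced by nine. No moment, smoothness or dimension condition is imposed.

The paper is arranged as follows. Section 2 presents the likelihood ratio bounds. Section 3 contains the main theorem on testing. Section 4 gives bounds for tail probabilities and sample size. Section 5 treats parameter estimation, and Section 6 concludes. All proofs are in the appendices.

We shall use the following notation. The standard normal density and upper tail are $\varphi$ and $\Psi$, and $\Psi(z_\alpha)=\alpha$. A \emph{model} is a tuple $\bP=(P_1,\dots,P_n)$ of distributions, under which $X_1,\dots,X_n$ are independent and $X_i\sim P_i$. Mixtures of models are taken componentwise. A set of models is \emph{dominated} if all components have densities with respect to one $\sigma$-finite measure. With $D(R\|P)$ the relative entropy and $\|P-Q\|=\sup_A|P(A)-Q(A)|$, we put
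\[
D(\bR\|\bP)=\sum_{i=1}^nD(R_i\|P_i),\qquad d(\bP,\bQ)=\sum_{i=1}^n\|P_i-Q_i\|.
\]
Thus $d$ is the least expected number of observations that must be altered to pass from one model to the other. An \emph{additive statistic of span $\omega$} is a sum $\sum_i\ell_i(X_i)$ in which each $\ell_i$ takes values in an interval of length $\omega<\infty$.

Two settings are treated together. In the \emph{i.i.d.\ setting}, all models have equal components and all additive statistics have equal $\ell_i$, in the conclusions as well as in the assumptions, and we put $c=1$. In the \emph{general setting} there is no such restriction, and we put $c=2$.

\section{Normal Likelihood Ratio Bounds}

We begin with the empirical likelihood ratio for a mean \cite{Owen}. After one observation is moved, the limit given by Wilks' theorem becomes an upper bound for every $n$.

\begin{theorem}\label{T1}
Let $Y_1,\dots,Y_n$ be independent nonnegative random variables with means at most $\mu$, where $\mu>0$. Obtain $Y_1',\dots,Y_n'$ by replacing one largest observation with $0$, and define
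\[
W=\max_{0\le s<1/\mu}\ \sum_{i=1}^n\ln\bigl(1+s(Y_i'-\mu)\bigr).
\]
Then $\Pr\{2W\ge z^2\}\le\Psi(z)$ for all $z>0$.
\end{theorem}

See Appendix \ref{A1} for a proof. It combines the validity of Gaffke's test \cite{Gaffke}, established by Vlassis and Thomas \cite{VT}, with an inequality for linear combinations of exponential variables. That inequality extends a bound of Alfers and Dinges \cite{AD} for the beta distribution. Normal bounds for Dirichlet averages, with a multiplicative error and a condition on the parameters, were obtained in \cite{BMNTV}.

Theorem \ref{T1} leads to the following refinement of the likelihood ratio bounds of \cite{Chen}, together with a converse.

\begin{theorem}\label{T2}
The following statements hold true.

(i) Suppose that the log-likelihood ratio $S=\sum_i\ln\frac{dR_i}{dP_i}(X_i)$ has span $\omega$ and that $D=D(\bR\|\bP)>0$. Then
\[
\bP\{S\ge D+c\omega\}\le\Psi(\sqrt{2D}).
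\]

(ii) Let $S$ be any additive statistic of span $\omega$, let $z>0$, and put $q=\sup\{\E_\bR S:2D(\bR\|\bP)\le z^2\}$. Then $\bP\{S>q+c\omega\}\le\Psi(z)$.

(iii) Under the assumptions of (i), every statistic $0\le\phi\le1$ with $\E_\bR\phi\ge\frac12$ satisfies
\[
\E_\bP\phi\ge e^{-(c+1/2)\omega}\,\Psi(\sqrt{2D}).
\]
\end{theorem}

The proof is in Appendix \ref{A2}. We also show there that the Berry--Esseen inequality gives Theorem \ref{T2} with $c=30$. Hence Theorems \ref{T3} and \ref{T4} depend on \cite{VT} only through the value of $c$.

\section{Testing Convex Hypotheses}

Fix $\alpha,\beta\in(0,\frac12)$. An \emph{$(\alpha,\beta)$-test} of $\cP$ against $\cQ$ is a statistic $0\le\phi\le1$ such that $\E_\bP\phi\le\alpha$ for all $\bP\in\cP$ and $\E_\bQ(1-\phi)\le\beta$ for all $\bQ\in\cQ$. We say that a pair $(\bP,\bQ)$ \emph{overlaps} if some model $\bR$ satisfies
\begin{equation}\label{overlap}
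2D(\bR\|\bP)\le z_\alpha^2,\qquad 2D(\bR\|\bQ)\le z_\beta^2 .
\end{equation}
A pair $(\bP',\bQ')$ is \emph{within $k$} of $(\cP,\cQ)$ if $d(\bP,\bP')\le k$ and $d(\bQ,\bQ')\le k$ for some $\bP\in\cP$ and $\bQ\in\cQ$. Our main result is as follows.

\begin{theorem}\label{T3}
Let $\cP$ and $\cQ$ be nonempty dominated convex sets of models.

(i) If no pair within $2c$ of $(\cP,\cQ)$ overlaps, then $\cP$ and $\cQ$ have an $(\alpha,\beta)$-test of the form $\mathbf 1\{S\ge t\}$, where $S$ is an additive statistic.

(ii) If $(\bP,\bQ)$ overlaps, then some pair within $2c+1$ of $(\bP,\bQ)$ has no $(\alpha,\beta)$-test.

(iii) If every pair within $4c+1$ of $(\cP,\cQ)$ has an $(\alpha,\beta)$-test, then $\cP$ and $\cQ$ have an $(\alpha,\beta)$-test of the form in (i).

(iv) For all large $n$, statement (iii) becomes false for suitable $\cP,\cQ,\alpha,\beta$ if $4c+1$ is replaced by $10^{-3}$. This is so in the i.i.d.\ setting on three points, even if tests of any form are allowed.
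\end{theorem}

The proof is given in Appendix \ref{A3}. To restate (iii) for i.i.d.\ observations, let $\beta_n$ denote the infimum of the worst-case type II error among tests of level $\alpha$. Let $\cP^\vep$ be the set of distributions within total variation distance $\vep$ of a member of $\cP$. Then
\[
\sup_{P\in\cP,\ Q\in\cQ}\beta_n(P,Q)\ \le\ \beta_n(\cP,\cQ)\ \le\sup_{P\in\cP^{5/n},\ Q\in\cQ^{5/n}}\beta_n(P,Q)
\]
whenever the right side is less than $\frac12$. Each term in the two suprema is given by the Neyman--Pearson lemma.

Statements (i) and (ii) also locate the common boundary. Two normal populations with variance $\sigma^2$ and means $\Delta$ apart overlap exactly when $n\le(z_\alpha+z_\beta)^2\sigma^2/\Delta^2$. Thus (\ref{overlap}) extends the textbook sample size formula to convex hypotheses. To gauge the precision, consider two Bernoulli distributions near $\frac12$ which can just be distinguished. Their means differ by order $n^{-1/2}$, and the allowance $5/n$ changes the error probabilities by $O(n^{-1/2})$.

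\section{Bounds of Tail Probabilities}

In this section, we specialize Theorem \ref{T2} to sums of bounded variables. This covers every one-parameter exponential family with a bounded sufficient statistic.

\begin{corollary}\label{C1}
Let $S$ be an additive statistic of span $1$. For $x>\E S$, define $r(x)\in(0,\infty]$ through the Chernoff bound $e^{-r(x)^2/2}=\inf_{\theta\ge0}\E e^{\theta(S-x)}$. Then
\[
\Pr\{S\ge x+c\}\ \le\ \Psi(r(x))\ \le\ \Pr\{S\ge x-2c-\tfrac12\}.
\]
\end{corollary}

For the binomial distribution, Zubkov and Serov \cite{ZS} proved the first inequality at integers $x$, with a sharper form of the second. Harremo\"es \cite{Har} treated several other classical families. For general bounded variables, Talagrand \cite{Tal} recovered the normal factor up to error terms.

\begin{corollary}\label{C2}
Let $\overline X_n$ be the average of i.i.d.\ variables in $[0,1]$ with mean $\mu$. For $\vep>0$ and $0<\delta<1$, we have $\Pr\{|\overline X_n-\mu|\ge\vep\}\le\delta$ provided that
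\[
n\ge\frac{z_{\delta/2}^2}{4\vep^2}+\frac2\vep .
\]
\end{corollary}

See Appendix \ref{A4} for both proofs. For $\vep=0.01$ and $\delta=0.05$, Corollary \ref{C2} requires $9804$ observations. The normal approximation suggests $9604$, the Bernoulli formula of \cite{Chen} requires about $15000$, and the Chernoff--Hoeffding bound requires $18445$.

\section{Applications to Parameter Estimation}

\subsection{Affine Functionals}

Donoho and Liu \cite{DL} related the estimation of an affine functional over a convex set to its hardest two-point subproblem. For several observation schemes, Juditsky and Nemirovski \cite{JN} proved that affine estimators attain the optimal margin of error at confidence $1-\delta$ within the factor $2\ln(2/\delta)/\ln(1/(4\delta))$. With an allowance of $4c+1$ observations, the factor for equal-tailed intervals is one.

\begin{theorem}\label{T4}
Let $T$ be a real affine function on a nonempty dominated convex set $\mathcal M$ of models, and take $\beta=\alpha\in(0,\frac12)$. Let $2\vep_\alpha$ be the supremum of $T(\bQ)-T(\bP)$ over all $\bP,\bQ\in\mathcal M$ such that some pair within $2c$ of $(\bP,\bQ)$ overlaps.

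(i) If $\vep_\alpha<\infty$, there is an additive statistic $\widehat T$ such that, for all $\bP\in\mathcal M$,
\[
\bP\{\widehat T>T(\bP)+\vep_\alpha\}\le\alpha,\qquad \bP\{\widehat T<T(\bP)-\vep_\alpha\}\le\alpha .
\]

(ii) If $\vep<\vep_\alpha$, then for every estimator $\widetilde T$ there are $\bP\in\mathcal M$ and $\bP'$ with $d(\bP,\bP')\le4c+1$ such that $\bP'\{\widetilde T>T(\bP)+\vep\}>\alpha$ or $\bP'\{\widetilde T<T(\bP)-\vep\}>\alpha$.
\end{theorem}

See Appendix \ref{A5} for a proof.

\subsection{Confidence Bounds for a Bounded Mean}

Under the MLRP there is a uniformly most accurate confidence bound. The family of all distributions on $[0,1]$ has no such property, but it has a bound which is uniformly most accurate up to perturbations of size $5/n$. Let $X_1,\dots,X_n$ be i.i.d.\ in $[0,1]$, and let $\widehat R$ be their empirical distribution after one largest observation is replaced with $0$. Write $\mu(P)$ for the mean of $P$, and define
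\[
B=\min\{\mu(P):\ P\text{ is a distribution on }[0,1],\ 2nD(\widehat R\|P)\le z_\alpha^2\}.
\]

\begin{theorem}\label{T5}
Let $\alpha,\beta\in(0,\frac12)$.

(i) For every distribution $P$ on $[0,1]$, $\Pr\{B>\mu(P)\mid P\}\le\alpha$.

(ii) Let $Q$ be any distribution on $[0,1]$, and suppose that $\Pr\{B\le t\mid Q\}>\beta$. Then there is a distribution $Q'$ on $[0,1]$ with $\|Q-Q'\|\le5/n$ such that
\[
\Pr\{B'\le t+5/n\mid Q'\}>\beta
\]
for every lower confidence bound $B'$ having property (i).
\end{theorem}

The proof is in Appendix \ref{A6}. The competitor $B'$ may be tailored to $Q$, $t$ and $\beta$, whereas $B$ depends on none of them.

\section{Conclusion}

We have shown that convex hypotheses are no harder to test than their hardest pair, and that the attainable errors are described by normal quantiles, both up to a bounded number of altered observations. The allowance cannot be dispensed with, although we do not claim that the constants $5$ and $9$ are optimal. It is not negligible when a few observations carry much of the information, and our results do not cover error probabilities above $\frac12$.

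\appendix

\section{Proof of Theorem \ref{T1}}\label{A1}

Let $E_0,\dots,E_n$ be independent standard exponential variables.

\begin{lemma}\label{L1}
Let $y_0\ge\max(y_1,\dots,y_n)$ and $z>0$. Suppose that, for some $s>0$, all $1+sy_i$ are positive and $2\sum_{i=1}^n\ln(1+sy_i)\ge z^2$. Then $\Pr\{\sum_{i=0}^ny_iE_i\le0\}\le\Psi(z)$.
\end{lemma}

\begin{pf}
Some $y_i$ with $i\ge1$ is positive. We may assume that some $y_i$ is negative, since otherwise the probability is zero. We may also discard the zero coefficients and decrease $y_0$ to $\max_{i\ge1}y_i$. Put
\[
F(s)=\sum_{i=1}^n\log(1+sy_i),
\]
with principal logarithms. On $J=(-1/y_0,-1/\min_iy_i)$, the function $F$ is strictly concave and tends to $-\infty$ at both ends. Since $F(0)=0$, it attains its maximum $r^2/2$ at a point $s_0>0$, and $r\ge z$.

First we describe the path of steepest descent in the upper half-plane $\mathbb H$. There $\im F'(s)=\sum_i\im(s+1/y_i)^{-1}<0$. Hence, for each $\tau>0$, the function $\sigma\mapsto\im F(\sigma+i\tau)$ decreases strictly from a positive limit to a negative limit. Its unique zero traces a smooth curve $\Gamma$ as $\tau$ varies. The curve starts at $s_0$, because $\im F(\sigma+i\tau)=\tau F'(\sigma)+o(\tau)$ for $\sigma\in J$. Along $\Gamma$ the function $F$ is real, has nonzero derivative and tends to $+\infty$. It therefore increases from $r^2/2$ to $\infty$. In particular, $F$ takes no value in $(-\infty,r^2/2]$ on $\mathbb H$.

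Consequently the principal root $\zeta=\sqrt{2F-r^2}$ is analytic on $\mathbb H$ and has positive real part. The functions
\[
u(s)=\arg\frac{s}{1+y_0s},\qquad v(s)=\arg\bigl(r+i\zeta(s)\bigr)
\]
are harmonic on $\mathbb H$, with values in $(0,\pi)$. At real points outside $[-1/y_0,0]$, $u$ tends to $0$. On $(-1/y_0,0)$ we have $F<0$ and $F'>0$. As $s$ approaches such a point from $\mathbb H$, $r+i\zeta$ tends to $r-\sqrt{r^2-2F}<0$, so $v$ tends to $\pi$. Thus $\limsup(u-v)\le0$ at every boundary point except possibly $-1/y_0$, $0$ and $\infty$. Lindel\"of's maximum principle for bounded harmonic functions gives $u\le v$ on $\mathbb H$.

Let $Z=\sum_{i=0}^ny_iE_i$. Then $\E e^{-sZ}=e^{-F(s)}/(1+y_0s)$, and Laplace inversion gives
\[
\Pr\{Z\le0\}=\frac1\pi\im\int_{s_0}^{s_0+i\infty}\frac{e^{-F(s)}\,ds}{s(1+y_0s)} .
\]
The integrand is rational, has only real poles, is regular at $s_0$ and is $O(|s|^{-2})$ at infinity. So the path may be moved to $\Gamma$. On $\Gamma$ we have $F=(r^2+w^2)/2$ and $v=\arctan(w/r)$, where $w=\zeta>0$. Since $u$ vanishes at $s_0$, integration by parts yields
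\[
\Pr\{Z\le0\}=\frac1\pi\int_\Gamma e^{-F}du=\frac1\pi\int_\Gamma u\,e^{-F}dF
\le\frac1\pi\int_0^\infty\arctan\Bigl(\frac wr\Bigr)e^{-(r^2+w^2)/2}\,w\,dw=\Psi(r).
\]
The last equality is the probability, in polar coordinates, that the first coordinate of a standard normal vector in the plane exceeds $r$.
\end{pf}

For $y\in[0,\infty)^n$, put $K(y)=\Pr\{\sum_{i=1}^n(y_i-\mu)E_i-\mu E_0\le0\}$. The theorem of Vlassis and Thomas \cite{VT} states that $\Pr\{K(Y_1,\dots,Y_n)\le\gamma\}\le\gamma$ for all $\gamma\in[0,1]$, whenever the $Y_i$ are independent and nonnegative with means at most $\mu$.

The coefficients $-\mu,Y_1-\mu,\dots,Y_n-\mu$ are a permutation of $\max_iY_i-\mu,\ Y_1'-\mu,\dots,Y_n'-\mu$. By Lemma \ref{L1}, $2W\ge z^2$ implies $K(Y_1,\dots,Y_n)\le\Psi(z)$. This proves the theorem.

\section{Proof of Theorem \ref{T2}}\label{A2}

The function $\Theta(z)=e^{z^2/2}\Psi(z)=\int_0^\infty e^{-zt}\varphi(t)\,dt$ is strictly decreasing and convex, and $z\Theta(z)$ is increasing for $z>0$. In particular,
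\begin{equation}\label{mills}
\Psi(\sqrt{z^2+2h})<e^{-h}\Psi(z)\qquad\text{for }z\ge0,\ h>0 .
\end{equation}
For an additive statistic $S$ of span $\omega$, let $\Lambda(\theta)=\ln\E_\bP e^{\theta S}$, and let $\bR_\theta$ be the model with density $e^{\theta S-\Lambda(\theta)}$ relative to $\bP$. The absolute third central moment of each summand is at most $\omega$ times its variance. Hence $|\Lambda'''|\le\omega\Lambda''$, and
\begin{equation}\label{var}
\Lambda''(\theta)\le e^{\omega|\theta-\theta'|}\Lambda''(\theta').
\end{equation}

To show (i), note that each $U_i=\frac{dR_i}{dP_i}(X_i)$ has mean $1$ under $\bP$. All $U_i$ lie in a common interval $[m,me^{c\omega}]$ with $0<m<1$. This is clear in the i.i.d.\ setting, and in the general setting we may take $m=e^{-\omega}$. Apply Theorem \ref{T1} with $Y_i=U_i-m$ and $\mu=1-m$. The choice $s=1$ gives $W\ge S-c\omega$, and (i) follows.

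To show (ii), suppose first that $2D(\bR_\theta\|\bP)=z^2$ for some $\theta>0$. Then $\Lambda'(\theta)\le q$, and (i) applied to $\bR_\theta$ reads $\bP\{S\ge\Lambda'(\theta)+c\omega\}\le\Psi(z)$. If there is no such $\theta$, then $2D(\bR_\theta\|\bP)<z^2$ for all $\theta>0$ by continuity. In that case $q\ge\Lambda'(\infty)=\esssup S$, and the probability is zero.

To show (iii), note that $\Lambda(0)=\Lambda(1)=0$ and $\bR_1=\bR$. For $\theta\ge1$ put
\[
x=\Lambda'(\theta),\qquad r=\sqrt{2D(\bR_\theta\|\bP)},\qquad \rho=\sqrt{2D(\bR_\theta\|\bR)} .
\]
Then $r^2=\rho^2+2x$, $rr'=\theta\Lambda''$ and $\rho\rho'=(\theta-1)\Lambda''$. For $\theta>1$, (\ref{var}) gives
\begin{equation}\label{ratio}
\Bigl(\frac{\rho'}{r'}\Bigr)^2=\frac{r^2/\theta^2}{\rho^2/(\theta-1)^2}
=\frac{\int_0^1t\Lambda''(t\theta)\,dt}{\int_0^1t\Lambda''(t\theta+1-t)\,dt}\ge e^{-\omega}.
\end{equation}
Let $x_\infty=\esssup S>0$, and let $r_\infty,\rho_\infty\le\infty$ be the limits of $r,\rho$ as $\theta\to\infty$. Statement (i), with $(\bR,\bR_\theta)$ in place of $(\bP,\bR)$, shows that
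\[
\E_\bR[\phi;\,S\le x+c\omega]\ge\tfrac12-\Psi(\rho).
\]
Also $\E_\bR[\phi;\,S\le y]\ge\frac12$ for $y\ge x_\infty$. We insert these bounds in
\[
\E_\bP\phi=\E_\bR[\phi e^{-S}]=\int e^{-y}\,\E_\bR[\phi;\,S\le y]\,dy
\]
and integrate by parts, obtaining
\[
e^{c\omega}\E_\bP\phi\ge\int_1^\infty e^{-x}\bigl(\tfrac12-\Psi(\rho)\bigr)x'\,d\theta+\tfrac12e^{-x_\infty}
=\int_1^\infty\varphi(r)\rho'\,d\theta+e^{-x_\infty}\Psi(\rho_\infty).
\]
By (\ref{ratio}), the last integral is at least $e^{-\omega/2}[\Psi(\sqrt{2D})-\Psi(r_\infty)]$. By (\ref{mills}), the remaining term is at least $\Psi(r_\infty)$. This proves (iii).

\paragraph*{Remark.} Statement (i), and with it (ii) and (iii), can be proved for $c=30$ without Theorem \ref{T1}. Let $\sigma^2=\Lambda''(1)$ and $h=30\omega/\sigma$. The probability in (i) equals $e^{-D-30\omega}I$, where
\[
I=\E_\bR[e^{-(S-D-30\omega)};\,S\ge D+30\omega].
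\]
By (\ref{var}), $2D\le e^\omega\sigma^2$, so $\Theta(\sqrt{2D})\ge e^{-\omega/2}\Theta(\sigma)$. It suffices to show that $I\le e^{29\omega}\Theta(\sigma)$.

Under $\bR$, the Berry--Esseen inequality, whose constant is less than $1$, bounds the Kolmogorov distance of $(S-D)/\sigma$ from the normal law by $\omega/\sigma$. Hence $I\le\Theta(\sigma+h)+2\omega/\sigma$. Note that $\Theta(1)>0.26$ and $\Theta(3)<0.122$. If $\sigma\ge1$, then $2\omega/\sigma\le8\omega\Theta(\sigma)$. If $\sigma<1$ and $h\le2$, convexity gives
\[
\Theta(\sigma)-\Theta(\sigma+h)\ge\tfrac h2[\Theta(1)-\Theta(3)]\ge2\omega/\sigma .
\]
If $\sigma<1$ and $h>2$, Chebyshev's inequality gives $I\le\frac14<\Theta(\sigma)$. The claim holds in each case.

\section{Proof of Theorem \ref{T3}}\label{A3}

Put $a=z_\alpha^2/2$ and $b=z_\beta^2/2$. We need two preliminary facts.

\begin{lemma}\label{L2}
Suppose that $D(\bR\|\bP)\le a$, $D(\bR'\|\bQ)\le b$ and $d(\bR,\bR')=g$. Then some pair within $ng/(n+g)$ of $(\bP,\bQ)$ overlaps.
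\end{lemma}

\begin{pf}
With $g_i=\|R_i-R_i'\|$, define
\[
P_i^*=\frac{P_i+(R_i'-R_i)_+}{1+g_i},\qquad Q_i^*=\frac{Q_i+(R_i-R_i')_+}{1+g_i},\qquad R_i^*=\frac{R_i\vee R_i'}{1+g_i}.
\]
Joint convexity of relative entropy gives $D(R_i^*\|P_i^*)\le D(R_i\|P_i)$ and $D(R_i^*\|Q_i^*)\le D(R_i'\|Q_i)$. Both $d(\bP,\bP^*)$ and $d(\bQ,\bQ^*)$ are at most $\sum_ig_i/(1+g_i)\le ng/(n+g)$.
\end{pf}

Next, let $\nu$ be a dominating measure. Let $V$ be the space of tuples $h=(h_1,\dots,h_n)$ in $L^1(\nu)$ with $\int h_i\,d\nu=0$, normed by $\frac12\sum_i\|h_i\|_1$. In the i.i.d.\ setting we require the $h_i$ to be equal. The norm of $\bR'-\bR$ is $d(\bR,\bR')$. Since the dual of $L^1(\nu)$ is $L^\infty(\nu)$, every linear functional of norm $\omega$ on $V$ has the form $\sum_i\int\ell_ih_i\,d\nu$, where $\sum_i\ell_i(X_i)$ is an additive statistic of span $\omega$.

\subsection{Statement (i)}

Let $\cA$ be the set of $\bR$ with $D(\bR\|\bP)\le a$ for some $\bP\in\cP$, and define $\cB$ in the same way from $b$ and $\cQ$. Both sets are convex and dominated. If $\bR\in\cA$ and $\bR'\in\cB$ are at distance $g$, then $ng/(n+g)>2c$ by Lemma \ref{L2}, so $g>2c+4c^2/n$. By the Hahn--Banach theorem in $V$, there are an additive statistic $S$ of span $1$ and a number $t$ such that
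\[
\sup_{\bR\in\cA}\E_\bR S+c<t<\inf_{\bR\in\cB}\E_\bR S-c .
\]
Theorem \ref{T2}(ii), applied to $S$ and to $-S$, gives $\bP\{S\ge t\}\le\alpha$ on $\cP$ and $\bQ\{S\le t\}\le\beta$ on $\cQ$.

\subsection{Statements (ii) and (iii)}

Let $\bR$ satisfy (\ref{overlap}), and put $k=2c+1$. If $d(\bP,\bQ)\le k$, the pair $(\bP,\bP)$ will do, since $\alpha+\beta<1$. Assume that $d(\bP,\bQ)>k$.

We first censor the likelihood ratios, following Huber \cite{Huber}. Let $p_i,q_i$ be the densities of $P_i,Q_i$ relative to $P_i+Q_i$. For $\omega\ge0$, choose $A_i,B_i\in(0,1]$ with $A_iB_i=e^{-\omega}$ and
\[
\int(A_iq_i-p_i)_+=\int(B_ip_i-q_i)_+=:\kappa_i .
\]
This is possible because, as $A_i$ runs from $e^{-\omega}$ to $1$, the left side increases continuously to $\|P_i-Q_i\|$ and the right side decreases continuously from that value. The number $\kappa_i$ is the minimum over $A_i$ of the larger side. So it is continuous in $\omega$, equals $\|P_i-Q_i\|$ at $\omega=0$, and is at most $e^{-\omega/2}$. Fix $\omega>0$ with $\sum_i\kappa_i=k$, making equal choices for all $i$ in the i.i.d.\ setting. Define $\bP'$ and $\bQ'$ by
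\[
p_i'=\frac{\max(p_i,A_iq_i)}{1+\kappa_i},\qquad q_i'=\frac{\max(q_i,B_ip_i)}{1+\kappa_i}.
\]
This pair is within $k$ of $(\bP,\bQ)$. The function $L_i=\ln(q_i'/p_i')$ lies between $L_i^-=\ln B_i$ and $L_i^+=-\ln A_i$, and $L_i^+-L_i^-=\omega$. It equals $L_i^+$ where $A_iq_i>p_i$, and $L_i^-$ where $B_ip_i>q_i$. In particular $L=\sum_iL_i(X_i)$ is not almost surely constant.

For $s\in[0,1]$, let $\bR_s$ have density proportional to $e^{sL}$ relative to $\bP'$. Put $a_s=D(\bR_s\|\bP')$ and $b_s=D(\bR_s\|\bQ')$. We claim that some $s$ satisfies both
\begin{equation}\label{both}
a\ge a_s+\tfrac12ks\omega,\qquad b\ge b_s+\tfrac12k(1-s)\omega .
\end{equation}
Fix $s$, and write $m_i=\E_{R_{s,i}}L_i$ and $u_i=dR_{s,i}/dP_i'$, so that
\[
\ln u_i=s(L_i-m_i)+D(R_{s,i}\|P_i').
\]
Let $u_i^+$ be the value of $u_i$ corresponding to $L_i=L_i^+$. The identity $\E_{P_i'}u_i=1$ reads $\E_{P_i}u_i=1-\kappa_i(u_i^+-1)$. Hence
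\[
\ln\E_{P_i}u_i\le-\kappa_i\ln u_i^+\le-s\kappa_i(L_i^+-m_i).
\]
Summing the variational inequality $D(R_i\|P_i)\ge\E_{R_i}\ln u_i-\ln\E_{P_i}u_i$ over $i$, and arguing in the same way for $\bQ$, we get
\begin{align*}
a&\ge a_s+s\sum_i\bigl[\E_{R_i}L_i-m_i+\kappa_i(L_i^+-m_i)\bigr],\\
b&\ge b_s+(1-s)\sum_i\bigl[m_i-\E_{R_i}L_i+\kappa_i(m_i-L_i^-)\bigr].
\end{align*}
The two sums add up to $k\omega$. So every $s$ satisfies at least one inequality in (\ref{both}). Each inequality defines a closed subset of $[0,1]$; the first contains $0$ and the second contains $1$. By connectedness they intersect, which proves the claim.

For such an $s$, let $\phi$ be a randomized Neyman--Pearson test of $\bP'$ against $\bQ'$ with $\E_{\bR_s}\phi=\frac12$. If $s>0$, then Theorem \ref{T2}(iii), (\ref{mills}) and (\ref{both}) give
\[
\E_{\bP'}\phi\ge e^{-ks\omega/2}\Psi(\sqrt{2a_s})>\Psi(\sqrt{2a})=\alpha .
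\]
If $s=0$, then $\E_{\bP'}\phi=\frac12>\alpha$. By symmetry, $\E_{\bQ'}(1-\phi)>\beta$. Since $\phi$ is most powerful at its size, every test of size at most $\alpha$ has type II error greater than $\beta$. This proves (ii).

Under the assumption of (iii), statement (ii) and the triangle inequality show that no pair within $2c$ of $(\cP,\cQ)$ overlaps. So (iii) follows from (i).

\subsection{Statement (iv)}

Take $\alpha=\frac13$, $\beta=2.01e^{-2}$ and the sample space $\{0,1,2\}$. Let $\cP$ consist of the distributions giving the symbols $1,2$ probabilities $m_1/n,m_2/n$, where $m_1,m_2\ge0$ and $2m_1+m_2=1$. Let $\cQ$ consist of the distribution with $m_1=m_2=1$. The counts of the two symbols are sufficient. As $n\to\infty$ they converge in total variation, uniformly, to independent Poisson variables with means $m_1,m_2$. We compute in this limit.

Given a member of $\cP$, accept it if both counts vanish, or if the only nonzero observation is one occurrence of the symbol with larger mean, taking symbol $1$ in case of a tie. The type II error is $2e^{-2}$. The acceptance probability $e^{-m_1-m_2}(1+\max(m_1,m_2))$ is log-concave on each side of the point $m_1=m_2=\frac13$. So it is at least
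\[
\min\bigl(\tfrac32e^{-1/2},\ \tfrac43e^{-2/3},\ 2e^{-1}\bigr)>0.68 .
\]
Moving a model by $10^{-3}$ changes any probability by at most $10^{-3}$, which is less than $0.01e^{-2}$. Hence, for large $n$, every pair within $10^{-3}$ of $(\cP,\cQ)$ has an $(\alpha,\beta)$-test.

Now let $g(i,j)$ be the acceptance probability, given the counts, of a test of level $\frac13$ on $\cP$. The endpoints of $\cP$ give, up to $o(1)$,
\[
\sum_{i\ge0}\frac{g(i,0)}{2^i\,i!}\ge\frac23e^{1/2},\qquad\sum_{j\ge0}\frac{g(0,j)}{j!}\ge\frac23e .
\]
Therefore $e^2$ times its type II error is, up to $o(1)$, at least
\[
\sum_{j\ge0}\frac{g(0,j)}{j!}+\sum_{i\ge1}\frac{g(i,0)}{i!}\ge\frac23e+2\Bigl(\frac23e^{1/2}-1\Bigr)>2.0104 .
\]
So $\cP$ and $\cQ$ have no $(\alpha,\beta)$-test for large $n$.

\section{Proof of Corollaries \ref{C1} and \ref{C2}}\label{A4}

Use the notation of Appendix \ref{A2}. If $0<z<r(x)$, then $\theta x-\Lambda(\theta)>z^2/2$ for some $\theta>0$. Since $\theta\E_\bR S\le D(\bR\|\bP)+\Lambda(\theta)$, the number $q$ of Theorem \ref{T2}(ii) is less than $x$. Letting $z\uparrow r(x)$ gives the first inequality of Corollary \ref{C1}. Applying it to $-S$ and letting $x$ decrease to the mean, we find that, under any model,
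\begin{equation}\label{median}
\Pr\{S\ge\E S-c\}\ge\tfrac12 .
\end{equation}

Put $y=x-c-\frac12$. If $y\le\E S$, the second inequality follows from (\ref{median}). If $y\ge\esssup S$, then $r(x)=\infty$. Otherwise $y=\Lambda'(\theta)$ for some $\theta>0$, and $\bR_\theta\{S\ge y-c\}\ge\frac12$ by (\ref{median}). Since $r(x)^2\ge r(y)^2+2\theta(x-y)$, Theorem \ref{T2}(iii) and (\ref{mills}) yield
\[
\Pr\{S\ge y-c\}\ge e^{-(c+1/2)\theta}\Psi(r(y))\ge\Psi(r(x)).
\]

For Corollary \ref{C2}, take $S=n\overline X_n$ and $x=n\mu+n\vep-1$, noting that $n\vep>2$. By Hoeffding's lemma,
\[
r(x)^2\ge4(n\vep-1)^2/n\ge4n\vep^2-8\vep\ge z_{\delta/2}^2 .
\]
So the upper tail is at most $\delta/2$, and the lower tail is treated symmetrically.

\section{Proof of Theorem \ref{T4}}\label{A5}

The set
\[
\mathcal K=\{(\bR,T(\bP)):\ \bP\in\mathcal M,\ 2D(\bR\|\bP)\le z_\alpha^2\}
\]
is convex. By Lemma \ref{L2}, the subset $\mathcal K-\mathcal K$ of $V\times\mathbb R$ misses the open convex set $\{(h,t):\|h\|<2c,\ t>2\vep_\alpha\}$. Separation gives a number $\gamma\ge0$ and a functional $\lambda$ on $V$, not both zero, such that
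\[
\gamma t-\lambda(h)\le2\gamma\vep_\alpha-2c\|\lambda\|\qquad\text{on }\mathcal K-\mathcal K .
\]
Evaluating at the origin shows that $\gamma>0$, so we may take $\gamma=1$.

Represent $\lambda$ by an additive statistic $\widehat T$ of span $\omega=\|\lambda\|$. The values of $t-\E_\bR\widehat T$ for $(\bR,t)\in\mathcal K$ differ by at most $2(\vep_\alpha-c\omega)$. After adding a constant to $\widehat T$, we have $|\E_\bR\widehat T-t|\le\vep_\alpha-c\omega$ on $\mathcal K$. Statement (i) now follows from Theorem \ref{T2}(ii) applied to $\pm\widehat T$.

If $\vep<\vep_\alpha$, Theorem \ref{T3}(ii) provides $\bP,\bQ\in\mathcal M$ with $T(\bQ)-T(\bP)>2\vep$ and a pair $(\bP',\bQ')$ within $4c+1$ of them which has no $(\alpha,\alpha)$-test. If (ii) failed, $\mathbf 1\{\widetilde T>T(\bP)+\vep\}$ would be such a test.

\section{Proof of Theorem \ref{T5}}\label{A6}

Statement (i) is trivial if $\mu=\mu(P)$ is zero. Otherwise, apply Theorem \ref{T1} to the $X_i$, and let $s$ attain the maximum defining $W$. Give $X_i'$ the weight $[n(1+s(X_i'-\mu))]^{-1}$. By the first-order condition at $s$, these weights define a distribution $P^*$ with $\mu(P^*)\le\mu$ and $nD(\widehat R\|P^*)=W$. Thus $B>\mu$ implies $2W>z_\alpha^2$, which has probability at most $\alpha$.

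To show (ii), let $\cA$ be the set of $R$ with $2nD(R\|P)\le z_\alpha^2$ for some $P$ with $\mu(P)\le t$, and let $\cB=\{R:2nD(R\|Q)\le z_\beta^2\}$. Both sets are convex. They are weakly compact, because relative entropy is jointly lower semicontinuous. Moreover, $B\le t$ if and only if $\widehat R\in\cA$.

Suppose that $\|R-R'\|>2/n$ for all $R\in\cA$ and $R'\in\cB$. Then $\cB-\cA$ is disjoint from the weakly compact convex set of signed measures with total mass zero and variation norm at most $4/n$. Strict separation gives a continuous function $\ell$ with range $[0,1]$ such that
\[
\min_{R\in\cB}\E_R\ell>\max_{R\in\cA}\E_R\ell+2/n .
\]
On the event $\{B\le t\}$ we then have
\[
\sum_i\ell(X_i)\le n\max_{R\in\cA}\E_R\ell+1<n\min_{R\in\cB}\E_R\ell-1 .
\]
By Theorem \ref{T2}(ii), this has probability at most $\beta$ under $Q$, contrary to the assumption.

Hence $\|R-R'\|\le2/n$ for some $R\in\cA$ and $R'\in\cB$. By Lemma \ref{L2} and Theorem \ref{T3}(ii), there are distributions $P',Q'$ on $[0,1]$ which have no $(\alpha,\beta)$-test and satisfy $\mu(P')\le t+5/n$ and $\|Q-Q'\|\le5/n$. The test $\mathbf 1\{B'>t+5/n\}$ has size at most $\alpha$ under $P'$, so its type II error under $Q'$ exceeds $\beta$. This proves the theorem.

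\end{document}
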